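\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]

\title{Must the Patches Be Close for Gradient Descent\\ to Learn a Convolutional Filter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study (stochastic) gradient descent for learning a ReLU convolutional filter with average pooling. Du, Lee and Tian proved recovery when the patches are close to each other and rarely fall near the decision boundary. We remove the boundary condition. For a large class of non-Gaussian inputs, we also show that only the \emph{teacher's responses} to the patches need to be close, while the patches themselves may be nearly orthogonal. The required closeness involves neither the filter size nor the number of patches, and its dependence on the conditioning of the input is optimal up to a constant factor. On fresh noiseless samples, stochastic gradient descent converges linearly. As an application, randomly initialized gradient descent exactly recovers every sufficiently smooth filter from standard Gaussian inputs with overlapping windows.
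\end{abstract}

\section{Introduction}

Convolutional networks are trained by first-order methods, although their loss is not convex. Any explanation of this must use properties of the data, because fitting even one filter is NP-hard for unrestricted inputs \citep{BG}.

We consider the model of Du, Lee and Tian \citep{DLT}. An input $Z=(Z_1,\dots,Z_k)$ consists of $k$ patches in $\R^p$, which may overlap. With $\sigma(x)=\max(x,0)$ and an unknown teacher $w_*$, the network and its population loss are
\[
f(w,Z)=\frac1k\sum_{i=1}^k\sigma(w^\top Z_i),\qquad
\ell(w)=\frac12\E\big(f(w,Z)-f(w_*,Z)\big)^2 .
\]
The algorithm is $w_{t+1}=w_t-\eta g(w_t)$, where $g$ is either $\nabla\ell$ or an unbiased estimate of it.

The main theorem of \citep{DLT} gives linear convergence if $\gamma(\phi_0)>6L_{\rm cross}$. Here $\gamma(\phi_0)$ is a curvature parameter, and $L_{\rm cross}$ measures the interaction of patches on opposite sides of the decision boundary. They verify this condition for patches that lie within a small angle of each other and have little mass near the boundary. The second requirement is restrictive. The condition fails for two standard Gaussian patches with correlation $0.999$ (Theorem~\ref{thm:old}).

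Our contributions are the following.
\begin{itemize}
\item \textbf{No Margin Is Needed.} Under a mild anti-concentration assumption, it suffices that the correlation between patches exceeds a constant. No symmetry is required, and the dependence between patches is arbitrary (Corollary~\ref{cor:close}).
\item \textbf{Only the Teacher's Responses Must Be Close.} If the component shared by the patches is unimodal, they may also carry independent symmetric noise of any size, provided that the teacher barely responds to it (Theorems~\ref{thm:main} and~\ref{thm:sgd}). We determine the threshold up to a constant factor, both in this class and for Gaussian inputs (Theorems~\ref{thm:gauss} and~\ref{thm:lower}).
\item \textbf{Overlapping Windows.} Gradient descent recovers smooth filters from white Gaussian noise at any stride (Theorem~\ref{thm:white}). We also give a non-Gaussian family of sliding-window inputs (Corollary~\ref{cor:window}). We know of no earlier recovery guarantee for randomly initialized gradient descent that has been verified for stride-one windows.
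\end{itemize}

\subsection{Related Works}

For Gaussian inputs and disjoint patches, gradient descent recovers the filter \citep{BG}, and with restarts it also learns unknown output weights \citep{DLTPS}. Brutzkus and Globerson \citep{BG} showed that overlapping windows can trap gradient descent even on standard Gaussian inputs. Some condition on the teacher is therefore needed in Theorem~\ref{thm:white}. Mori and Weber \citep{MW} study SGD on correlated data through order-parameter equations for the erf activation.

Other algorithms can handle overlap. Convotron \citep{GKM} and its extension \citep{DG} replace the gradient by a different update and require symmetric inputs, and \citep{YSCF} estimates filters by Stein's method. These results do not describe gradient descent on $\ell$. For that problem, with $k>1$ and non-Gaussian inputs, \citep{DLT} is the closest work and the strongest that we know.

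The case $k=1$ is much better understood \citep{Tian,YS,VYS,Young}. Vardi, Yehudai and Shamir \citep{VYS} obtained success probability $1-e^{-\Omega(p)}$ by keeping the loss below $\ell(0)$ and applying anti-concentration on the joint activation region. We use this strategy. We also take the study of $\ip{\nabla\ell(w),w-w_*}$ from \citep{Tian,DLT}, and the splitting of ReLU into odd and even parts from \citep{GKM}. The main new step is Lemma~\ref{lem:key}, which controls the interaction between patches by integrating along rays.

\subsection{Organization}

Section~\ref{sec:warm} treats inputs on which the teacher's responses agree exactly. Section~\ref{sec:main} gives the main results, Section~\ref{sec:lower} the matching lower bounds, and Section~\ref{sec:con} some open questions. All proofs are in the Appendix.

\subsection{Notations}

We write $\norm{v}_2$ for the Euclidean norm, $\norm{Y}=(\E Y^2)^{1/2}$ for a real random variable, and $\avg$ for an average over patch indices. The letters $c,c',C$ denote positive absolute constants that may change between occurrences. We set $\sigma'(0)=1/2$ and $\sgn 0=0$.

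Let $I$ be an independent uniform index in $\{1,\dots,k\}$, and put
\[
\bar Z=\avg Z_i,\qquad \Sigma=\E Z_IZ_I^\top,\qquad \norm{v}_\Sigma=\norm{v^\top Z_I}.
\]
After rescaling $Z$ and $w_*$, we assume $\lambda_{\max}(\Sigma)=\norm{w_*}_\Sigma=1$, and we assume $\lambda=\lambda_{\min}(\Sigma)>0$. For a filter $w$, define
\[
\Delta=w-w_*,\quad y=f(w_*,Z),\quad r=f(w,Z)-y,\quad s=\Delta^\top\nabla_w f(w,Z),\quad z=\Delta^\top\bar Z .
\]
Then $\ip{\nabla\ell(w),\Delta}=\E[rs]$. Jensen's inequality gives $\norm y\le1$ and $\norm r,\norm s\le\norm\Delta_\Sigma$.

\section{Warm Up: Analyzing Patches That the Teacher Cannot Tell Apart}\label{sec:warm}

We use two properties of a distribution.

\begin{defn}
A square-integrable random vector $X$ is \emph{$\beta$-regular}, where $\beta\ge1$, if for all $u,v$,
\[
\norm{u^\top X}\cdot\E\big[(v^\top X)^2\,\I\{|u^\top X|\le|v^\top X|\}\big]\le\beta\,\norm{v^\top X}^3 .
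\]
It is \emph{unimodal} if every pair $(u^\top X,v^\top X)$ has the law of $RV$, where $R$ has density $x\mapsto|x|$ on $[-1,1]$ and is independent of the random vector $V\in\R^2$.
\end{defn}

Regularity bounds the mass of a thin wedge by a multiple of its angle. The multiple need not be small. Unimodality is the symmetric planar case of a notion of Olshen and Savage \citep{OS}. Centered log-concave vectors are $C$-regular, and symmetric log-concave vectors are unimodal (Lemma~\ref{lem:lc}).

\begin{defn}\label{def:ideal}
An input $Z^0$ is \emph{ideal} if $Z_i^0=X+\xi_i$, where $X$ is $\beta$-regular, $w_*^\top\xi_i=0$ for all $i$, and either
\begin{itemize}
\item[(a)] $\xi_1=\dots=\xi_k=0$, or
\item[(b)] $X$ is unimodal, and $\xi=(\xi_1,\dots,\xi_k)$ is square-integrable, independent of $X$, and distributed as $-\xi$.
\end{itemize}
A superscript $0$ marks a quantity computed from $Z^0$.
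\end{defn}

In case (b) there is no bound on the size of the $\xi_i$ and no restriction on their mutual dependence. The student sees this noise in full.

For a single neuron, $rs\ge0$ on every sample, which is the observation behind \citep{DLT}. With several patches this is false. Our key lemma restores it after averaging along a line through the origin.

\begin{lem}\label{lem:key}
Fix $V\in\R^2$ and $x_1,\dots,x_k\in\R$. Let $R$ be as above and let $\epsilon$ be an independent uniform sign. Put $(a,b)=RV$, $a_i=a+\epsilon x_i$, $d=a-b$, $M=\avg\max(|a|,|x_i|)$, and
\[
r=\avg\sigma(a_i)-\sigma(b),\qquad s=\avg\sigma'(a_i)(a_i-b),\qquad z=\avg a_i-b .
\]
If $V_1V_2>0$, then $\E[rs]\ge c\,\E[r^2+s^2+z^2+d^2]$. Otherwise $\E[rs]\ge\E[M^2]/6$.
\end{lem}

It follows that the negative gradient points toward $w_*$ at every filter that does noticeably better than zero.

\begin{thm}\label{thm:ideal}
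Let $Z^0$ be ideal with $\norm{w_*^\top X}\le2$, and let $0<\nu\le1$. If $\ell^0(w)\le\ell^0(0)-\nu/4$, then
\[
\E[r^0s^0]\ge c\,\nu^3\beta^{-2}\big(\norm{r^0}^2+\norm{s^0}^2+\norm{z^0}^2\big).
\]
\end{thm}

\section{Main Results for Learning a Convolutional Filter}\label{sec:main}

From now on we make one standing assumption.

\begin{asmp}\label{asmp}
The random patch $Z_I$ is $\beta$-regular.
\end{asmp}

Given an ideal input $Z^0$, coupled with $Z$ in any way, define
\[
\gamma=\min_{v\ne0}\frac{\norm{v^\top\bar Z}^2}{\norm v_\Sigma^2},\qquad
\rho=\max_{v\ne0}\frac{\norm{v^\top(Z_I-Z_I^0)}}{\norm v_\Sigma},\qquad
\rho_*=\frac{\norm{w_*^\top(Z_I-\bar Z)}}{\norm{w_*}_\Sigma}.
\]
We assume $\gamma>0$. This is a normalized form of the eigenvalue that governs Convotron \citep{GKM}. The number $\rho$ is the distance to the ideal input, and $\rho_*\le\rho$ is the spread of the teacher's responses.

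Call $w_0$ \emph{$\nu$-good} if $\ell(w_0)\le\ell(0)-\nu$ and $\norm{w_0-w_*}_\Sigma\le2$. Section~\ref{sec:init} shows that random initialization gives such a point. If all patches have the same centered log-concave law, both $\beta$ and $\nu$ are absolute constants.

\begin{thm}\label{thm:main}
Let $0<\nu\le1$, and suppose that some ideal input satisfies
\[
\rho\le c\,\nu^9\beta^{-7}\,\gamma^{3/2}.
\]
Then, with $m=c'\nu^3\beta^{-2}\gamma$,
\begin{equation}\label{eq:star}
\ip{\nabla\ell(w),\Delta}\ge m\norm\Delta_\Sigma^2\quad\text{on}\quad
\mathcal R=\{w:\ \ell(w)\le\ell(0)-\nu/2,\ \norm\Delta_\Sigma\le2/m\}.
\end{equation}
From any $\nu$-good $w_0$, gradient descent with $\eta\le m\nu\sqrt\lambda/(8\beta)$ satisfies, for all $t\ge0$,
\[
\norm{w_{t+1}-w_*}_2^2\le(1-\eta m\lambda)\norm{w_t-w_*}_2^2 .
\]
\end{thm}

The recovery is exact although the input is only approximately ideal. The same hypothesis suffices for stochastic gradients.

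\begin{thm}\label{thm:sgd}
In the setting of Theorem~\ref{thm:main}, suppose that, conditionally on the past,
\[
\E g(w)=\nabla\ell(w),\qquad \E\norm{g(w)}_2^2\le B^2\norm{w-w_*}_2^2+\varsigma^2,
\]
where $B\ge1$. For $\varepsilon,\delta\in(0,1)$, put $\mu=m\lambda$ and $\Lambda=\log(16/(\lambda\varepsilon^2\delta))$. If $w_0$ is $\nu$-good,
\[
\eta\le\min\Big\{\frac{c\,(\delta\nu^2\mu/\beta)^2}{B^3\lambda^{-3/2}+\Lambda^2\varsigma^3},\ \frac{\delta\mu\varepsilon^2}{4\varsigma^2}\Big\}
\quad\text{and}\quad T=\Big\lceil\frac{\Lambda}{\eta\mu}\Big\rceil,
\]
then $\norm{w_T-w_*}_2\le\varepsilon$ with probability at least $1-\delta$.
\end{thm}

The gradient at one fresh sample has norm at most $\norm\Delta_2(\avg\norm{Z_i}_2)^2$. It therefore satisfies the hypothesis with $\varsigma=0$ and $B^2=\E\norm{Z_I}_2^4$, if this is finite. The step size is then independent of $\varepsilon$, and the number of samples grows as $\log(1/\varepsilon)$. The SGD bound of \citep{DLT}, which is for general bounded gradients, grows as $\varepsilon^{-2}\log(1/\varepsilon)$.

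For Gaussian inputs, one does not have to exhibit an ideal input, and the threshold is larger.

\begin{thm}\label{thm:gauss}
Let $Z$ be centered and jointly Gaussian, with every patch having covariance $\Sigma$. If $\rho_*\le c\nu^6\gamma$, then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:sgd} hold with $m=c'\nu^3\gamma$.
\end{thm}

\subsection{Which inputs and filters satisfy the conditions?}

We begin with the regime of \citep{DLT}, in which the patches are close in every direction.

\begin{cor}\label{cor:close}
Theorems~\ref{thm:main} and~\ref{thm:sgd} apply whenever $\gamma\ge1-c\nu^{18}\beta^{-14}$.
\end{cor}

Thus a fixed level of correlation suffices for patches with a common centered log-concave law, for every $p$, every $k$ and every joint distribution.

Next we turn to sliding windows. Regard a filter as a sequence on $\mathbb Z$ supported in $\{1,\dots,p\}$, and let $S$ be the shift by the stride. The windows of a signal $x$ are defined by $v^\top Z_i=\ip{S^{i-1}v,x}$. In our first example the pixels are correlated through a common brightness.

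\begin{cor}\label{cor:window}
Let $x_j=\tau G+N_j$, where $\tau>0$ and the scalar $G$ and the vector $N$ are independent, symmetric, isotropic and log-concave. Theorems~\ref{thm:main} and~\ref{thm:sgd} apply, after rescaling, to every filter with
\[
\tau\,|\mathbf 1^\top w_*|\ge C\nu^{-9}(p+k)^3\norm{w_*}_2>0 .
\]
\end{cor}

In our second example the pixels are independent, so that distinct windows are nearly orthogonal. The responses are close only because the teacher is smooth. Here $\gamma$ can be too small for Theorem~\ref{thm:gauss}, and we combine Theorem~\ref{thm:ideal} with a separate analysis of the flat directions.

\begin{thm}\label{thm:white}
Let the pixels be independent standard Gaussians. If
\[
\norm{(S-\mathrm{Id})^2w_*}_2\le c\,\nu^6k^{-7}\,\norm{(S-\mathrm{Id})w_*}_2,
\]
then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:sgd} hold with $m=c'/(k^2p)$.
\end{thm}

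For instance, take stride one and $w_*(j)\propto h(j/p)$, where $h\in C^2(\R)$ is nonzero and supported in $[0,1]$. The ratio of the two norms is $O_h(1/p)$. For constant $\nu$, the theorem therefore applies once $p\ge C_hk^7$.

\subsection{Random Initialization}\label{sec:init}

Let $\chi=\E\sigma(w_*^\top Z_I)^2$, which we assume is positive. It equals $1/2$ for symmetric inputs.

\begin{thm}\label{thm:init}
Put $\alpha_0=\chi^2/(32\beta)$ and $\nu=\alpha_0^2/2$, and suppose $\rho_*\le4\alpha_0$. Let $\theta$ be uniform on the unit sphere. Then $w_0=\alpha_0\theta/\norm\theta_\Sigma$ is $\nu$-good with probability at least
\[
\max\{1/2,\ 1-e^{-2\alpha_0^2\lambda p}\}.
\]
\end{thm}

With this $\nu$, the bound on $\rho_*$ follows from the hypothesis of each result above. As in \citep{DLT}, the initial radius is set relative to the teacher's norm. Their lower bound on the success probability is below $1/2$. Ours is $1-e^{-cp}$ whenever $\beta$, $\chi$ and $\lambda$ are constants, and in particular in Theorem~\ref{thm:white}.

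\section{Tightness of the Thresholds}\label{sec:lower}

Neither $\gamma^{3/2}$ in Theorem~\ref{thm:main} nor $\gamma$ in Theorem~\ref{thm:gauss} can be replaced by a quantity of larger order.

\begin{thm}\label{thm:lower}
For $p=k=2$ there are two families of inputs, each with $\beta\le C$ and with $\gamma>0$ arbitrarily small. The first satisfies $\rho\le C\gamma^{3/2}$. The second is centered Gaussian with identically distributed patches and satisfies $\rho_*\le C\gamma$. In both, $\ell$ has a local minimum that is $\frac18$-good and is not a global minimum.
\end{thm}

\section{Conclusions and Future Works}\label{sec:con}

We have shown that gradient descent can learn a filter without a margin and without close patches. In the models above, it is enough that the teacher responds similarly to all patches.

Several questions remain. Our constants are small, and we have not optimized the powers of $\nu$, $\beta$ and $k$. The SGD bound is polynomial in $1/\delta$. Theorem~\ref{thm:lower} rules out convergence from every good initialization, but it does not estimate how often a random one fails. Our hypotheses do not formally contain $\gamma(\phi_0)>6L_{\rm cross}$, which a margin can enforce on inputs that are far from ideal. Finally, we do not know whether a condition on $\rho_*$ and $\gamma$ alone suffices for all symmetric log-concave inputs with identically distributed patches.

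\appendix
\section{Proofs and Additional Theorems}

\subsection{Proofs of the Results in Section~\ref{sec:warm}}

\begin{lem}\label{lem:lc}
A centered log-concave vector $X$ is $C$-regular and satisfies $\norm{\sigma(v^\top X)}\ge c\norm{v^\top X}$. A symmetric log-concave vector is unimodal.
\end{lem}
\begin{proof}
An isotropic log-concave density in dimension one or two is at most $Ce^{-c\norm x_2}$ (see, e.g., \citep{KLT}). In dimension one this gives $\E\sigma(v^\top X)=\frac12\E|v^\top X|\ge c\norm{v^\top X}$.

If $u^\top X$ and $v^\top X$ are linearly dependent, the regularity inequality holds with $\beta=1$. Otherwise whiten this pair, so that $X$ is isotropic in $\R^2$. The event $|u^\top X|\le|v^\top X|$ is a cone of total angle at most $2\pi\norm v_2/\norm u_2$. Integration in polar coordinates bounds the expectation by $C\norm v_2^3/\norm u_2$.

A symmetric log-concave law in the plane is a mixture of uniform laws on symmetric convex bodies or segments. The uniform law on such a body is that of $RV$, with $V$ on the boundary. The uniform law on $[-1,1]$ is that of $RV$, where $V$ is equally likely to be $1$ or uniform on $[0,1]$.
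\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $2\sigma(x)=x+|x|$, we have $2r=z+P$ and $2s=z+P'$, where
\[
P=\avg|a_i|-|b|,\qquad P'=\avg(|a_i|-b\sgn a_i).
\]
The map $(R,\epsilon)\mapsto(-R,-\epsilon)$ negates $z$ and fixes $P$ and $P'$. Hence $G:=4\E[rs]=\E[z^2+PP']$. In this expectation we may replace $V$ by $-V$, and we may condition on $R>0$. Let $\bar x=\avg x_i$.

\medskip\noindent\emph{The case $V_1V_2\le0$.} We may assume $a\le0\le b$. Splitting into parts that are even and odd in $\epsilon$ gives
\[
\avg|a_i|=M+\epsilon K,\qquad \avg\sgn a_i=-(1-n)+\epsilon\tilde n,
\]
for some $K$ and some $|\tilde n|\le n\le1$. Since $d^2\ge b^2$ and $K(K-\tilde nb)\ge-n^2b^2/4$,
\begin{align*}
\E_\epsilon[z^2+PP']&=d^2+\bar x^2+(M-b)\big(M+(1-n)b\big)+K(K-\tilde nb)\\
&\ge M^2-nbM+\tfrac34n^2b^2\ \ge\ \tfrac23M^2 .
\end{align*}

\noindent\emph{The case $V_1V_2>0$.} By homogeneity, take $V=(\alpha,1)$ with $\alpha>0$. Then $a=\alpha b$, and $b$ has density $2b$ on $[0,1]$. Write $\ip F=\int_0^1F(b)\,2b\,db$. Define the following functions of $b$:
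\begin{align*}
n&=\avg\I\{|x_i|>a\}, & \tilde n&=\avg\sgn(x_i)\I\{|x_i|>a\},\\
W&=\avg\sigma(|x_i|-a), & K&=\avg\sgn(x_i)\min(a,|x_i|).
\end{align*}
For almost every $b$, we have $\avg|a_i|=a+W+\epsilon K$ and $\avg\sgn a_i=1-n+\epsilon\tilde n$. Therefore
\begin{equation}\label{eq:G}
G=\big\langle d^2+(d+W)(d+W+nb)\big\rangle+\big\langle\bar x^2+K(K-\tilde nb)\big\rangle .
\end{equation}

\emph{Step 1: integration by parts.} Put $W_1=W(1)$, $K_1=K(1)$ and $Y=W-W_1\ge0$. Since $W'=-\alpha n$ and $K'=\alpha\tilde n$,
\[
\ip{Wnb}=\alpha^{-1}\ip{W^2-W_1^2}=\alpha^{-1}\ip{Y^2+2W_1Y},\qquad
\ip{K\tilde na}=K_1^2-\ip{K^2}.
\]
Substituting $b=a-d$, the second term of \eqref{eq:G} becomes
\[
\ip{\bar x^2+K^2-K_1^2}+\ip{K^2+K\tilde nd}.
\]
The last average is at least $-\ip{d^2}/4$. For the first, note that $|K_1-\bar x|\le W_1$ and $|K_1-K|\le Y$. With $t=|K_1|$, $u=\min(W_1,t)$ and $v=\min(Y,t)$,
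\[
\bar x^2+K^2+2W_1Y\ge(t-u)^2+(t-v)^2+2uv=t^2+(t-u-v)^2\ge K_1^2 .
\]
So the first average is at least $-2W_1\ip Y$, and
\begin{equation}\label{eq:G2}
G\ge\big\langle\tfrac74d^2+2dW+dnb+W_1^2+Y^2+\alpha^{-1}(Y^2+2W_1Y)\big\rangle .
\end{equation}

\emph{Step 2: $\ip{d^2+W^2}\le CG$.} If $\alpha\ge1$, then $d\ge0$, and the claim follows from \eqref{eq:G2} and $W_1^2+Y^2\ge W^2/2$.

Let $\alpha<1$. Put $h=1-\alpha$, so that $d=-hb$, and put $N=4\int_0^1b^3n\,db\in[0,1]$. Direct integration and integration by parts give
\[
\ip{d^2}=\frac{h^2}2,\qquad \ip{dnb}=-\frac{hN}2,\qquad \ip{bY}=\frac{\alpha N}6,\qquad
\ip Y=\alpha\int_0^1b^2n\,db\ge\frac{\alpha N}3 .
\]
The inequality holds because $n$ is nonincreasing and the density $4b^3$ stochastically dominates $3b^2$. Thus $\ip{(1-b)Y}\ge\alpha N/6$. As $\ip{(1-b)^2}=1/6$, Cauchy--Schwarz gives $\ip{Y^2}\ge\alpha^2N^2/6$. Inserting these bounds and $\ip b=2/3$ into \eqref{eq:G2},
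\[
G\ge\frac78h^2-\frac{2\alpha+3}6hN+\frac{\alpha(\alpha+1)}6N^2+W_1^2-\frac23(2h-N)W_1 .
\]
The last two terms sum to at least $-(2h-N)^2/9$. Substitute $\alpha=1-h$ and complete the square:
\[
6G\ge\frac43\Big(N-\frac{(7+9N)h}8\Big)^2+\frac{25-10N-11N^2}{16}\,h^2\ge\frac{h^2}4 .
\]
Hence $\ip{d^2}\le12G$. The integrals above also give $\ip{dnb}=3\ip{dY}-\ip{d^2n}$. So \eqref{eq:G2} implies
\[
G\ge\ip{W^2/2-5|d|W}\ge\ip{W^2/4-25d^2},
\]
which proves the claim.

\emph{Step 3: the remaining terms.} We have $n(b)a\le2W(b/2)$, so $\ip{n^2a^2}\le16\ip{W^2}$. Since $nb\le na+|d|$, Step 2 gives $\ip{n^2b^2}\le CG$. Each of the two products in \eqref{eq:G} is at least $-n^2b^2/4$, so $\bar x^2\le CG$. Finally $|K|\le|\bar x|+W$, and hence $|z|$, $|P|$ and $|P'|$ are all at most $C(|d|+|\bar x|+W+nb)$. This gives $\E[r^2+s^2+z^2+d^2]\le CG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
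We drop the superscript $0$. Put $a=w^\top X$, $b=w_*^\top X$, $d=a-b$, $Q=\E[rs]$ and $H^2=\E[r^2+s^2+z^2]$. Let $\mathcal A$ be the event $\{a>0,b>0\}$ in case (a), and $\{ab>0\}$ in case (b).

Suppose first that $\E[b^2\I_{\mathcal A}]\ge\nu/4$. We claim that
\begin{equation}\label{eq:anti}
\E[d^2\I_{\mathcal A}]\ge c\nu^3\beta^{-2}\norm d^2 .
\end{equation}
Assume $\norm d>0$ and put $t=\nu\norm d/(64\beta)$. Regularity with $u=\Delta$ and $v=tw_*$ gives $\E[b^2\I\{|d|\le t|b|\}]\le8\beta t/\norm d=\nu/8$. Hence $\E[d^2\I_{\mathcal A}]\ge t^2\nu/8$, which is \eqref{eq:anti}.

The hypothesis of the theorem says $\E[2fy-f^2]\ge\nu/2$, where $f=f(w,Z^0)$. Also $2fy-f^2\le b^2$ everywhere.

In case (a), $fy=0$ off $\mathcal A$, so \eqref{eq:anti} applies. Moreover $rs\ge d^2\I_{\mathcal A}$ and $H^2\le3\norm d^2$. This proves the theorem in case (a).

In case (b), represent $(a,b)$ as $RV$ and $\xi$ as $\epsilon\xi$. Apply Lemma~\ref{lem:key} conditionally on $V$ and $x_i=w^\top\xi_i$. This gives
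\[
Q\ge c\,\E\big[(r^2+s^2+z^2+d^2)\I_{\mathcal A}+M^2\I_{\mathcal A^c}\big].
\]
Off $\mathcal A$ we have $|r|,|s|,|z|\le2M+|b|$ and $|b|\le|d|$. Therefore $H^2\le CQ+C\min(\norm d^2,4)$. If $\E[b^2\I_{\mathcal A}]\ge\nu/4$, we conclude by \eqref{eq:anti}. Otherwise, since $f\le2M$, we have $\E[4M|b|\I_{\mathcal A^c}]\ge\nu/4$. Cauchy--Schwarz then gives $Q\ge c\nu^2$, and we conclude again.
\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:main}}

We first show that the error in replacing $Z$ by $Z^0$ is proportional to $\norm\Delta_\Sigma$. This is what makes exact recovery possible. Call $\omega\ge\rho$ \emph{admissible} if
\[
\norm{v^\top\nabla_w f(w,Z)-v^\top\nabla_w f(w,Z^0)}\le\omega\norm v_\Sigma\quad\text{for all }w,v .
\]

\begin{lem}\label{lem:omega}
If $\rho\le1$, then $\omega=3(\beta\rho)^{1/3}$ is admissible. If $Z$ is Gaussian as in Theorem~\ref{thm:gauss} and $\rho_*\le1/3$, there is an ideal input for which $\rho\le3\rho_*$ and $\omega=4\sqrt{\rho_*}$ is admissible.
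\end{lem}
\begin{proof}
The cases $w=0$ and $\rho=0$ are immediate, so let $\norm w_\Sigma=\norm v_\Sigma=1$. Put $a_i=w^\top Z_i$, $a_i^0=w^\top Z_i^0$ and $u_i=v^\top Z_i$. By Jensen's inequality, the norm to be bounded is at most $\rho+\sqrt J$, where
\[
J=\E\big[u_I^2\,\I\{\sgn a_I\ne\sgn a_I^0\}\big].
\]
On this event $|a_I|\le|a_I-a_I^0|$. So for any $t>0$, either $|a_I|\le t|u_I|$ or $|u_I|\le|a_I-a_I^0|/t$. Assumption~\ref{asmp} gives $J\le\beta t+\rho^2/t^2$. Taking $t=(\rho^2/\beta)^{1/3}$ proves the first claim.

In the Gaussian case, put $b_i=w_*^\top Z_i$, $\bar b=\avg b_i$, and
\[
Z_i^\perp=Z_i-b_i\Sigma w_*,\qquad X=\bar b\,\Sigma w_*,\qquad \xi_i=Z_i^\perp-\E[Z_i^\perp\mid\bar b].
\]
This is an ideal input of type (b). We have $\norm{\bar b}^2=1-\rho_*^2\ge1/4$, and $Z_i^\perp$ is uncorrelated with $b_i$. Hence
\[
\norm{v^\top(Z_i-Z_i^0)}\le\norm{b_i-\bar b}+\frac{|\E[v^\top Z_i^\perp(\bar b-b_i)]|}{\norm{\bar b}}\le3\norm{b_i-\bar b},
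\]
and so $\rho\le3\rho_*$.

Next, $\E[u_i^2\I\{\sgn a_i\ne\sgn a_i^0\}]\le\norm{a_i-a_i^0}$. This is trivial if the right side is at least $1$. Otherwise the $L^2$ angle $\phi$ between $a_i$ and $a_i^0$ is at most $\frac\pi2\norm{a_i-a_i^0}$. The event is a cone of probability $\phi/\pi$ in a Gaussian plane. Radius and angle in that plane are independent, so the conditional mean of $u_i^2$ on the cone is at most $2$. Thus $J\le\rho$, and $\rho+\sqrt\rho\le4\sqrt{\rho_*}$.
\end{proof}

\begin{lem}\label{lem:transfer}
Let $\omega$ be admissible and let $\kappa=c\nu^3\beta^{-2}$. If $\ell(w)\le\ell(0)-\nu/2$ and $\rho(2+\norm w_\Sigma)\le\nu/6$, then
\[
\ip{\nabla\ell(w),\Delta}\ge\kappa\big(\norm r^2+\norm z^2\big)-\kappa^{-1}\omega^2\norm\Delta_\Sigma^2 .
\]
\end{lem}
\begin{proof}
We have $\norm r\le\norm y\le1$, $\norm{y-y^0}\le\rho$ and $\norm{r-r^0}\le\rho(1+\norm w_\Sigma)\le1$. Therefore
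\[
\norm{y^0}^2-\norm{r^0}^2\ge\nu-3\rho(2+\norm w_\Sigma)\ge\nu/2 .
\]
Also $\norm{w_*^\top X}\le1+\rho\le2$. Theorem~\ref{thm:ideal} gives $\E[r^0s^0]\ge4\kappa H^2$, where $H^2=\norm{r^0}^2+\norm{s^0}^2+\norm{z^0}^2$ and we may take $\kappa\le1/4$.

Put $e=\omega\norm\Delta_\Sigma$. Then $\norm{s-s^0}\le e$ and $\norm{z-z^0}\le e$. Since $r=\int_0^1\Delta^\top\nabla_w f(w_*+t\Delta,Z)\,dt$, and likewise for $r^0$, we also have $\norm{r-r^0}\le e$. Consequently
\[
\E[rs]\ge4\kappa H^2-2He-e^2\ge2\kappa H^2-\Big(\frac1{2\kappa}+1\Big)e^2 .
\]
Now use $\norm r^2+\norm z^2\le2H^2+4e^2$.
\end{proof}

The next lemma replaces smoothness of the loss, which we have not assumed.

\begin{lem}\label{lem:descent}
If $\ell(w)<\ell(0)$, then for every $v$,
\[
\ell(w+v)\le\ell(w)+\ip{\nabla\ell(w),v}+\sqrt\beta\,\norm v_2^{3/2}+\tfrac12\norm v_2^2 .
\]
\end{lem}
\begin{proof}
Let $D=f(w+v,Z)-f(w,Z)-v^\top\nabla_w f(w,Z)$. Then
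\[
\ell(w+v)-\ell(w)-\ip{\nabla\ell(w),v}=\E[rD]+\tfrac12\norm{f(w+v,Z)-f(w,Z)}^2 .
\]
We have $0\le D\le\avg|v^\top Z_i|\,\I\{|w^\top Z_i|\le|v^\top Z_i|\}$, so $\norm D^2\le\beta\norm v_\Sigma^3/\norm w_\Sigma$. (This also shows that $\ell$ is differentiable away from $0$.) Since $y\ge0$ and $\norm r\le1$, we have $\norm{\sigma(r)}\le\min(1,\norm w_\Sigma)\le\norm w_\Sigma^{1/2}$. Apply Cauchy--Schwarz and $\norm v_\Sigma\le\norm v_2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:gauss}]
Put $m=\kappa\gamma/2$. By Lemma~\ref{lem:omega}, either hypothesis gives an ideal input with $\rho\le\nu\kappa\gamma/42$ and an admissible $\omega$ with $\omega^2\le\kappa^2\gamma/2$. On $\mathcal R$ we have $2+\norm w_\Sigma\le7/(\kappa\gamma)$. So Lemma~\ref{lem:transfer} and $\norm z^2\ge\gamma\norm\Delta_\Sigma^2$ give \eqref{eq:star}.

The rest of this proof, and the next proof, use only \eqref{eq:star}, $m\le1$ and Assumption~\ref{asmp}. Let $w\in\mathcal R$ and $G=\norm{\nabla\ell(w)}_2$. From $m\norm\Delta_\Sigma^2\le\E[rs]\le\min(\norm\Delta_\Sigma,\,G\norm\Delta_2)$ and $G\le\norm r$, we get
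\begin{equation}\label{eq:basic}
\norm\Delta_\Sigma\le1/m,\qquad m\sqrt{2\lambda\ell(w)}\le G\le\min(1,\norm\Delta_\Sigma).
\end{equation}
In particular, a step of length at most $1$ can leave $\mathcal R$ only by violating the bound on the loss.

By Lemma~\ref{lem:descent}, a gradient step changes the loss by at most $-\eta G^2/2+\sqrt\beta(\eta G)^{3/2}$. If $\ell(w)\ge\nu/4$, then $G\ge4\beta\eta$ by \eqref{eq:basic}, and the loss does not increase. Otherwise the new loss is at most $\nu/4+\beta\eta\le\nu/2\le\ell(0)-\nu/2$, because the existence of a $\nu$-good point forces $\ell(0)\ge\nu$. Hence all iterates stay in $\mathcal R$. As $\eta\le m$,
\[
\norm{\Delta_{t+1}}_2^2\le\norm{\Delta_t}_2^2-(2\eta m-\eta^2)\norm{\Delta_t}_\Sigma^2\le(1-\eta m\lambda)\norm{\Delta_t}_2^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $\tau$ be the first time that $w_t\notin\mathcal R$, let $g_t=g(w_t)$, and let $u_t=\E[\norm{\Delta_t}_2^2\I\{\tau>t\}]$. The step size satisfies $\eta B^2\le\mu$, so \eqref{eq:star} gives $u_{t+1}\le(1-\eta\mu)u_t+\eta^2\varsigma^2$. Hence
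\[
u_t\le\frac4\lambda e^{-\eta\mu t}+\frac{\eta\varsigma^2}\mu,\qquad
G_t:=\E[\norm{g_t}_2^2\I\{\tau>t\}]\le\frac{4B^2}\lambda e^{-\eta\mu t}+2\varsigma^2 .
\]
By Markov's inequality, the event $\{\tau>T,\ \norm{\Delta_T}_2>\varepsilon\}$ has probability at most $\delta/2$.

It remains to bound the probability that $\tau\le T$. Summing a geometric series,
\[
J:=\sum_{t<T}(\eta^2G_t)^{3/4}\le\frac{C\sqrt\eta}\mu\big(B^{3/2}\lambda^{-3/4}+\Lambda\varsigma^{3/2}\big)\le\frac{\delta\nu^2}{50\beta}.
\]
Since $J\le1$, also $\sum_{t<T}\eta^2G_t\le J$. By \eqref{eq:basic}, the martingale
\[
M_t=-\eta\sum_{j<\min(t,\tau)}\ip{\nabla\ell(w_j),\,g_j-\nabla\ell(w_j)}
\]
has $\E M_T^2\le J$. By \eqref{eq:basic} and Lemma~\ref{lem:descent}, $\tau\le T$ forces one of the events
\[
\max_{t<\min(T,\tau)}\eta\norm{g_t}_2>1,\qquad \max_{t\le T}M_t>\frac\nu4,\qquad
2\sqrt\beta\sum_{t<\min(T,\tau)}(\eta\norm{g_t}_2)^{3/2}>\frac\nu4 .
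\]
The inequalities of Markov, Doob and Jensen bound their probabilities by $J$, $16J/\nu^2$ and $8\sqrt\beta J/\nu$. These sum to at most $25\beta J/\nu^2\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:close}]
Take $X=Z_{I'}$ for a second independent uniform index $I'$, and $\xi=0$. This input is ideal of type (a). We have $\norm{v^\top(Z_I-Z_{I'})}^2=2\norm v_\Sigma^2-2\norm{v^\top\bar Z}^2$, so $\rho^2=2(1-\gamma)$.
\end{proof}

In the next two proofs, $D=S-\mathrm{Id}$ and $A=\frac1k\sum_{i=0}^{k-1}S^i$.

\begin{proof}[Proof of Corollary~\ref{cor:window}]
The parameters $\beta$, $\gamma$ and $\rho$ are invariant under rescaling, so we do not normalize. Every patch is symmetric log-concave, with second moments $\norm v_\Sigma^2=\tau^2(\mathbf 1^\top v)^2+\norm v_2^2$. So $\beta\le C$. Let $N^{(i)}$ be the $i$-th window of $N$, and take
\[
X=\tau G\mathbf 1,\qquad \xi_i=N^{(i)}-\frac{w_*^\top N^{(i)}}{\mathbf 1^\top w_*}\mathbf 1 .
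\]
This input is ideal of type (b), and $\rho\le\norm{w_*}_2/(\tau|\mathbf 1^\top w_*|)$.

Next, $\norm{v^\top\bar Z}^2=\tau^2(\mathbf 1^\top v)^2+\norm{Av}_2^2$. Let $q=\lceil p/k\rceil$. The sequences $v$ and $S^{kq}v$ have disjoint supports, and $S^k-\mathrm{Id}=kDA$. Therefore
\[
\sqrt2\norm v_2=\norm{S^{kq}v-v}_2\le2kq\norm{Av}_2\le2(p+k)\norm{Av}_2 .
\]
Thus $\gamma\ge1/(2(p+k)^2)$, and the hypothesis of Theorem~\ref{thm:main} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
It suffices to prove \eqref{eq:star}. Here $\Sigma$ is the identity and $\beta\le C$. Write the hypothesis as $\norm{D^2w_*}_2\le\varepsilon\vartheta$, where $\vartheta=\norm{Dw_*}_2$ and $\varepsilon=c_0^2\nu^6k^{-7}$. Put $\zeta=\sqrt{k\varepsilon}/\nu^3=c_0k^{-3}$. All implied constants below are absolute, and $c_0$ is chosen small compared with them.

We have $\vartheta^2=\ip{w_*,D^\top Dw_*}\le\norm{D^2w_*}_2$, so $\vartheta\le\varepsilon$. Also $\sqrt2=\norm{S^pw_*-w_*}_2\le p\vartheta$ and $\rho_*\le k\vartheta$.

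Fix $w\ne w_*$ with $\ell(w)\le\ell(0)-\nu/2$. Put $t=\norm\Delta_2$ and $Q=\ip{\nabla\ell(w),\Delta}$. We will show $Q\ge c\vartheta t^2/k^2$, so we may assume $Q<\vartheta t^2$.

\emph{Step 1: $\Delta$ is small and almost orthogonal to smooth sequences.} Since $\E r=(\norm w_2-1)/\sqrt{2\pi}$ and $\norm r\le1$, we have $\norm w_2\le4$. Lemmas~\ref{lem:omega} and~\ref{lem:transfer} now give $\norm r=O(\zeta t)$ and $\norm{A\Delta}_2=\norm z=O(\zeta t)$. In particular, $\norm w_2=1+O(\zeta t)$.

Let $a_i,b_i,\delta_i$ be the images of $w,w_*,\Delta$ under $S^{i-1}$. If $\norm{Dv}_2\le\varepsilon\norm v_2$, then
\[
|\ip{\delta_l,v}|\le|\ip{A\Delta,v}|+k\varepsilon t\norm v_2=O(\zeta t)\norm v_2 .
\]
Apply this to the shifts of $w_*$ and of $Dw_*$. Up to sign, $b_i-b_j$ is a sum of $|i-j|$ shifts of $Dw_*$, and these lie within $k\varepsilon\vartheta$ of each other. With $U_{ij}=\vartheta|i-j|$, we obtain
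\begin{equation}\label{eq:orth}
\ip{w_*,\Delta}=O(\zeta t),\quad \ip{b_i-b_j,\delta_l}=O(\zeta tU_{ij}),\quad \norm{b_i-b_j}_2=(1+O(\zeta))U_{ij}.
\end{equation}
Hence $t^2=\norm w_2^2-1-2\ip{w_*,\Delta}=O(\zeta t)$. It follows that $e:=\ip{w,\Delta}=O(\zeta t)$ and $\tau:=t+k\vartheta=O(\zeta)$.

\emph{Step 2: expansion of $Q$.} For standard Gaussian $x$ and nonzero vectors $u,v$ at angle $\phi$, it is known \citep{CS,Tian,BG} that
\[
2\pi\,\E\big[\sigma(u^\top x)\sigma'(v^\top x)\,x\big]=(\pi-\phi)u+\norm u_2\sin\phi\ v/\norm v_2 .
\]
For each pair $(i,j)$, suppressing indices, put
\[
\phi=\angle(a_i,a_j),\quad\psi=\angle(b_i,a_j),\quad q=\ip{\delta_i,\delta_j}/t^2,\quad h=\ip{b_i-b_j,\delta_j}.
\]
Then $\ip{b_i,\delta_j}=e+h-t^2$ and $\ip{a_i,\delta_j}=e+h-t^2(1-q)$. So $2\pi Q$ is the average over $(i,j)$ of
\[
t^2\big[\pi q+(1-q)\phi-\psi\big]+h(\psi-\phi)
+e\big[(\sin\phi-\phi)-(\sin\psi-\psi)+(1-\norm w_2^{-1})\sin\psi\big].
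\]
We have $\phi,\psi=O(\tau)$ and $|\phi-\psi|\le\angle(w,w_*)=O(t)$. So the last two terms are $O(\zeta t^2\tau)$.

Let $F(x)=(U_{ij}^2+xt^2)^{1/2}$. By \eqref{eq:orth}, the squared distances $\norm{a_i-a_j}_2^2$ and $\norm{b_i-a_j}_2^2$ equal $F(2-2q)^2$ and $F(1)^2$ up to $O(\zeta\tau U_{ij})$. Since $F\ge U_{ij}$ and the vectors have norm $1+O(\zeta t)$, we get $\phi=F(2-2q)+O(\zeta\tau)$ and $\psi=F(1)+O(\zeta\tau)$. As $\avg q=\norm{A\Delta}_2^2/t^2\ge0$,
\begin{equation}\label{eq:Q}
2\pi Q/t^2\ge\avg\big[(1-q)F(2-2q)-F(1)\big]-O(\zeta\tau).
\end{equation}

\emph{Step 3: positivity.} For $x\in[0,2]$, we have $x(4-2x)\le2$ and $F(1)\le U_{ij}+t\le F(2x)+F(4)/2$. Therefore
\[
x\big(F(4)-F(2x)\big)=\frac{x(4-2x)t^2}{F(4)+F(2x)}\le\frac{3t^2}{F(4)+F(1)}=F(4)-F(1).
\]
Taking $x=1-q$, the bracket in \eqref{eq:Q} is at least $-qF(4)$. For $i=j$ it exceeds this bound by $t$. Let $u_i=(\delta_i-A\Delta)/t$, so that $\sum_iu_i=0$ and $\ip{u_i,u_j}=q+O(\zeta)$. Then
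\[
2\pi Q/t^2\ge t/k+N-O(\zeta\tau),\qquad N=-\avg\ip{u_i,u_j}\,(U_{ij}^2+4t^2)^{1/2}.
\]

We bound $N$ in two ways. First, $N\ge0$ by Schoenberg's argument \citep{Sch}. Indeed, $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-vx})v^{-3/2}\,dv$, the matrices $(e^{-vU_{ij}^2})_{ij}$ are positive semidefinite, and $\sum_iu_i=0$.

Second, let $T_l=\sum_{i\le l}u_i$. Since $T_0=T_k=0$ and $u_i=T_i-T_{i-1}$,
\[
-\sum_{i,j}\ip{u_i,u_j}|i-j|=2\sum_l\norm{T_l}_2^2\ge\frac12\sum_i\norm{u_i}_2^2\ge\frac k4 .
\]
Together with $|F(4)-U_{ij}|\le2t$ and $|\ip{u_i,u_j}|\le2$, this gives $N\ge\vartheta/(4k)-4t$. Combining the two bounds,
\[
\frac tk+N\ge\frac tk+\frac N{8k}\ge\frac t{2k}+\frac\vartheta{32k^2}\ge\frac\tau{32k^3}.
\]
For small $c_0$, this is at least twice the error $O(\zeta\tau)$. Hence $Q\ge c\tau t^2/k^3\ge c\vartheta t^2/k^2\ge ct^2/(k^2p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
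Fix $u=\theta/\norm\theta_\Sigma$, and put $a=u^\top Z_I$ and $b=w_*^\top Z_I$. With $t=\chi/(2\beta)$, regularity gives
\[
\E[\sigma(b)|a|]\ge t\,\E[\sigma(b)^2\I\{|a|>t|b|\}]\ge t(\chi-\beta t)=8\alpha_0 .
\]
A $1$-Lipschitz map does not increase variance, so conditioning on $Z$ gives $\norm{y-\sigma(b)}\le\rho_*$. Thus $\E[y|a|]\ge4\alpha_0$. Let $q=\E[y\bar Z]$, which has $\norm q_2\le1$. Then
\[
\E[y\,f(u,Z)]=\tfrac12\E[y|a|]+\tfrac12u^\top q\ge2\alpha_0+\tfrac12u^\top q .
\]
If $u^\top q\ge-2\alpha_0$, then $\ell(0)-\ell(\alpha_0u)\ge\alpha_0^2-\alpha_0^2/2=\nu$, and $w_0$ is $\nu$-good. Otherwise $\theta^\top q<-2\alpha_0\sqrt\lambda$. This has probability at most $1/2$ by symmetry. It also has probability at most $e^{-2\alpha_0^2\lambda p}$, by the spherical cap bound $\mathbb P(\theta_1\ge x)\le e^{-px^2/2}$.
\end{proof}

\subsection{Proof of the Result in Section~\ref{sec:lower}}

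\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b,x,x'$ be independent standard Gaussians, let $t,\varepsilon>0$ be small, and let $w_*=(1,0)$. The two patches are
\[
Z_\pm=(b\pm e,\ \pm x+\varepsilon x'),\qquad e=-\tfrac t2\,x\,\I_{\mathcal E}.
\]
In the first family, $\mathcal E=\{|b|\le t|x|\}$. In the second, $\mathcal E$ is the whole space.

In both families, $Z$ is symmetric, the patches are identically distributed, and $\Sigma$ tends to the identity as $t,\varepsilon\to0$. Normalization therefore changes scales only by factors $1+o(1)$. Each patch agrees pointwise with one of two nearly standard Gaussian vectors. Its density is thus at most $Ce^{-c\norm\cdot_2}$, and $\beta\le C$ as in Lemma~\ref{lem:lc}. Since $\bar Z=(b,\varepsilon x')$, we have $\gamma=\Theta(\varepsilon^2)$. The odd part of $r$ is $z/2$, so
\begin{equation}\label{eq:odd}
4\norm r^2\ge(w_1-1)^2+\varepsilon^2w_2^2 .
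\end{equation}

Set $\varepsilon=0$ for the moment. Then
\[
f(w,Z)=\tfrac12w_1b+\tfrac12\max(|w_1b|,\,|w_1e+w_2x|).
\]
At $w'=(1,t)$ this equals $y$, both on $\mathcal E$ and off it. Now let $w$ lie on the line $w_2=tw_1/2$. On the event $\{w_1b\le0,\ |b|\le t|x|/4\}$, we have $f(w,Z)=0$ and $y\ge t|x|/8$. So $\norm r\ge c_1t^{3/2}$ on this line, for an absolute $c_1>0$.

Take $\varepsilon=c_1\sqrt t/3$. This changes $r$ by at most $\varepsilon|w_2|$ in $L^2$. Hence $\norm r\le\varepsilon t$ at $w'$. On the line, $\norm r\ge2\varepsilon t$ when $|w_1|\le2$, and \eqref{eq:odd} gives the same when $|w_1|>2$.

By \eqref{eq:odd}, $\ell$ attains its minimum over the half-plane $\{w_2\ge tw_1/2\}$, which contains $w'$ but not $w_*$. The minimizer $\hat w$ is interior, so it is a local minimum. By \eqref{eq:odd} again, $\ell(\hat w)>0$ and $\norm{\hat w-w_*}_2=O(t)$. As $t\to0$, $\ell(\hat w)\to0$ and $\ell(0)\to1/4$, so $\hat w$ is $\frac18$-good for small $t$.

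Finally, $\gamma=\Theta(t)$. In the first family, the ideal input with $X=(b,0)$ and $\xi_\pm=(0,\pm x+\varepsilon x')$ gives $\rho=O(\norm e)=O(t^{3/2})$. In the second, $\rho_*=O(t)$.
\end{proof}

\subsection{The Earlier Condition on Gaussian Patches}

\begin{thm}\label{thm:old}
Let $p,k\ge2$ and $0.6\le q<1$. Let $Z_i=\sqrt q\,G_0+\sqrt{1-q}\,G_i$, where the $G_i$ are independent standard Gaussian vectors. Then the condition $\gamma(\phi_0)>6L_{\rm cross}$ of \citep{DLT} fails for every $\phi_0$.
\end{thm}
\begin{proof}
Put $Z_{++}=\avg Z_i\I\{w^\top Z_i\ge0,\ w_*^\top Z_i\ge0\}$, and define $Z_{+-}$ and $Z_{-+}$ by reversing the corresponding inequality. By the definitions in \citep{DLT}, $\gamma(\phi)\le\lambda_{\min}(\E Z_{++}Z_{++}^\top)$ for $w$ at angle $\phi$ from $w_*$. This is at most $1/2$ by Jensen's inequality. Also, $L_{\rm cross}\phi$ is at least the sum of the operator norms of $\E Z_{++}Z_{+-}^\top$ and $\E Z_{++}Z_{-+}^\top$.

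Take $w=w_*\cos\phi+v\sin\phi$ with a unit vector $v\perp w_*$. Put $b_i=w_*^\top Z_i$ and $v_i=v^\top Z_i$; these two families are independent. Patch $j$ contributes to $Z_{+-}$ when $-v_j\tan\phi\le b_j\le0$. For $i\ne j$, we have $\mathbb P(b_i>0\mid b_j=0)=1/2$. By dominated convergence,
\[
\lim_{\phi\to0}\frac{\E[(v^\top Z_{++})(v^\top Z_{+-})]}\phi
=\Big(1-\frac1k\Big)\frac{\E[v_1v_2\sigma(v_2)]}{2\sqrt{2\pi}}
=\Big(1-\frac1k\Big)\frac q{2\pi}.
\]
The same limit holds for $Z_{-+}$. Hence $6L_{\rm cross}\ge3q/\pi>1/2$.
\end{proof}

\end{document}
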